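\documentclass[journal]{IEEEtran}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Streaming without Budget Tests: A Short Proof for Submodular Maximization with a $d$-Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many data selection tasks ask for the maximum of a monotone submodular function under $d$ knapsack constraints. Yu, Xu, and Cui showed that one pass over the data, with memory independent of the dataset size, suffices for a $\left(\frac{1}{1+2d}-\epsilon\right)$-approximation. In this paper, we give a short proof of their theorem that has no case distinction and no estimate of the optimal value. The idea is to use only thresholds larger than twice the best value found so far. A set built with such a threshold cannot exceed a budget, so the algorithm never tests the budgets, and the smallest threshold left at the end certifies the approximation factor. The same argument also removes the logarithmic factor from their memory bound.
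\end{abstract}

\section{Introduction}
Choosing a small, representative part of a large dataset is a basic step in summarization and recommendation. The utility of the chosen part usually has diminishing returns, which makes the task one of submodular maximization. Under a cardinality constraint, the greedy algorithm attains a $(1-e^{-1})$-approximation \cite{nwf}, but it rereads the data for every element that it selects.

A streaming algorithm reads each element once and remembers few of them. Such an algorithm was given for a cardinality constraint in \cite{sieve}. Yu, Xu, and Cui \cite{yxc} treated $d$ knapsack constraints with standardized capacity $b$. Their main result \cite[Theorem~4]{yxc} is a one-pass $\left(\frac{1}{1+2d}-\epsilon\right)$-approximation that stores $O\left(\frac{b\log b}{d\epsilon}\right)$ elements and spends $O\left(\frac{\log b}{\epsilon}\right)$ time on each arrival. Their proof first assumes that the optimal value is approximately known, and separates three cases: a ``big'' element occurs, some knapsack becomes half full, or neither happens. Two further algorithms then remove the assumption.

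In this paper, we prove the result with one simpler algorithm, whose analysis rests on two chains of inequalities, (\ref{eq:cert}) and (\ref{eq:key}) below. The first gives the approximation factor. The second gives feasibility, the memory bound, and the running time. No outside result is used.

Section~II states the problem and reviews earlier work. Section~III contains the algorithm and the whole proof. Section~IV, which that proof does not need, applies (\ref{eq:cert}) to the original algorithm of \cite{yxc}. Section~V concludes.

\section{Formulation and Main Results}
\subsection{Problem Formulation}
The elements of $V=\{1,\ldots,n\}$ arrive in the order $1,\ldots,n$. For $f:2^V\to[0,\infty)$, write
$$\Delta_f(j|S)\triangleq f(S\cup\{j\})-f(S).$$
We assume that $f$ is monotone and submodular, that is, $0\le\Delta_f(j|T)\le\Delta_f(j|S)$ whenever $S\subseteq T$ and $j\notin T$. In particular, $\Delta_f(j|S)\le f(\{j\})$. We do not require $f(\emptyset)=0$.

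Element $j$ uses an amount $c_{i,j}>0$ of the $i$-th resource. As in \cite{yxc}, we ignore elements that exceed a budget on their own, and we take the constraints to be scaled so that all budgets equal $b$ and $1\le c_{i,j}\le b$. The problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
&\underset{S\subseteq V}{\textrm{maximize}} && f(S)\\
&\textrm{subject to} && \textstyle\sum_{j\in S}c_{i,j}\le b,\quad 1\le i\le d.
\end{aligned}
\end{equation}
Let $S^*$ be an optimal solution and $\OPT=f(S^*)$. We assume $0<\epsilon<\frac{1}{1+2d}$, since the guarantee is vacuous for larger $\epsilon$. An evaluation of $f$ or an operation on real numbers counts as one step. In complexity bounds, $\log b$ stands for $\log_2\max\{b,2\}$.

\subsection{Related Work and Main Results}
For a cardinality constraint, the authors in \cite{sieve} obtained the factor $1/2-\epsilon$ by running a threshold rule for a geometric sequence of guesses of $\OPT$, each started only when it becomes relevant. The authors in \cite{pp} used the best value found so far to discard low thresholds, and bounded the memory by a geometric series. We borrow all of these devices, and \cite{pp} is the work closest to ours in method. Its proof still selects a threshold by reference to $\OPT$ and then asks whether the corresponding set is full.

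For $d=1$, the authors in \cite{hky} combined a threshold on the marginal value per weight with the best single element to get $1/3-\epsilon$, and refined this to $0.363-\epsilon$. Longer arguments give $2/5-\epsilon$ \cite{hk} and, recently, the optimal $1/2-\epsilon$ \cite{hmm}, where the constant in the memory bound comes from Ramsey's theorem. Threshold rules without a budget test appear in \cite{kuhnle,clean}. There the set may outgrow the budget, and a further constant factor is lost in passing to a feasible part of it.

For general $d$, the authors in \cite{bv} gave an offline algorithm that adds up the $d$ weights of each element, and that splits an overflowing set into its last element and the rest. We use the same summed weight, and the middle step of (\ref{eq:key}) is that splitting. The streaming algorithms in \cite{wlt,lcd} improve on the factor of \cite{yxc} when all weights are small, but guarantee about $\frac{1}{2+2d}$ in general; the second also avoids a logarithmic factor in the memory. The extension of \cite{yxc} to non-monotone functions in \cite{szz} keeps its three cases and its three stages.

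\begin{table*}[!t]
\centering
\caption{Comparison of guarantees and of the ingredients of their proofs}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & Constraint & Approx.\ Factor & Stored Elements & Estimate of $\OPT$ & Budget Test & Case Distinction\\ \hline
\cite{pp} & $|S|\le k$ & $1/2-\epsilon$ & $O(k/\epsilon)$ & yes & yes & two cases\\ \hline
\cite{yxc} & $d$-knapsack & $1/(1+2d)-\epsilon$ & $O(b\log b/(d\epsilon))$ & yes & yes & three cases\\ \hline
Theorem~\ref{th:main} & $d$-knapsack & $1/(1+2d)-\epsilon$ & $O(1+b/(d^2\epsilon))$ & no & no & none\\ \hline
\end{tabular}
\end{table*}

Our main result is a short proof of Theorem~\ref{th:main}, which contains every guarantee of \cite[Theorem~4]{yxc}; see Table~\ref{tab}. The step that we have not found in earlier work is to place the cutoff at twice the best value, where it makes the budget test redundant, and to analyze the smallest surviving threshold. As a result, the proof needs 1) no big elements, 2) no case in which a knapsack fills up, 3) no partition of $S^*$ among the constraints, and 4) no lemma that locates $\OPT$ among the guesses.

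\section{A Streaming Algorithm without Budget Tests}
Give each element the single weight
$$w_j\triangleq\frac1b\sum_{i=1}^d c_{i,j}\ \ge\ \frac db,$$
and let $w(S)\triangleq\sum_{j\in S}w_j$. Since $w(S)$ adds up the fractions of the $d$ budgets that $S$ uses,
\begin{equation}\label{eq:w}
w(S)\le1\ \Longrightarrow\ S\textrm{ is feasible}\ \Longrightarrow\ w(S)\le d.
\end{equation}

\subsection{Special Case: One Threshold}
Fix $\tau>0$ and disregard the budgets. Start from $S_\tau=\emptyset$, and add each arriving element $j$ to $S_\tau$ if $\Delta_f(j|S_\tau)\ge\tau w_j$. The next lemma records the two standard properties of this rule.

\begin{lemma}\label{lem}
The set $S_\tau$ satisfies
\begin{enumerate}
\item $\tau w(S_\tau)\le f(S_\tau)$ at all times;
\item $\OPT\le f(S_\tau)+d\tau$ at the end of the stream.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $f(\emptyset)\ge0$, and adding $j$ raises $f(S_\tau)$ by at least $\tau w_j$.

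2) Every $j\notin S_\tau$ had marginal value below $\tau w_j$ on arrival, and by submodularity it still does. By monotonicity, submodularity, and (\ref{eq:w}),
\begin{equation}\label{eq:cert}
\begin{aligned}
\OPT&\le f(S_\tau)+\sum_{j\in S^*\setminus S_\tau}\Delta_f(j|S_\tau)\\
&\le f(S_\tau)+\tau w(S^*)\le f(S_\tau)+d\tau.
\end{aligned}
\end{equation}
\end{proof}

\subsection{General Case: All Thresholds above Twice the Best Value}
Let $q\triangleq1+2d\epsilon\in(1,2)$ and $Q\triangleq\{q^l\mid l\in\mathbb Z\}$. Algorithm~\ref{alg} remembers the best set $B$ that it has seen, and runs the above rule for every $\tau\in Q$ for as long as $\tau>2f(B)$. Although $Q$ is infinite, the proof will show that only a short range of it has to be stored or examined.

\begin{algorithm}[H]
\caption{ABOVE-TWICE-THE-BEST}
\label{alg}
\begin{algorithmic}[1]
\State $B:=\emptyset$, and $S_\tau:=\emptyset$ for all $\tau\in Q$.
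\For{$j:=1$ \textbf{to} $n$}
  \State $B:=$ the better of $B$ and $\{j\}$ under $f$.\label{l:single}
  \For{$\tau\in Q$ with $\tau>2f(B)$}
    \If{$\Delta_f(j|S_\tau)\ge\tau w_j$}
      \State $S_\tau:=S_\tau\cup\{j\}$.
    \EndIf
  \EndFor
  \State $B:=$ the best of $B$ and the sets just enlarged.\label{l:best}
\EndFor
\State \Return $B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Algorithm~\ref{alg} reads the stream once and meets the following guarantees:
\begin{itemize}
\item Its output $B$ is feasible, and $f(B)\ge\left(\frac1{1+2d}-\epsilon\right)\OPT$;
\item It stores $O\left(1+\frac{b}{d^2\epsilon}\right)$ elements and takes $O\left(d+\frac{\log b}{d\epsilon}\right)$ steps per element.
\end{itemize}
Since $d\epsilon<1$, these two bounds are $O\left(\frac{b\log b}{d\epsilon}\right)$ and $O\left(\frac{\log b}{\epsilon}\right)$, respectively.
\end{theorem}

\begin{proof}
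The value $f(B)$ never decreases. By Line~\ref{l:best}, it is at least every $f(S_\tau)$ between arrivals.

\underline{Feasibility:} Suppose that $j$ is about to be added to $S_\tau$. Property~1), submodularity, and Line~\ref{l:single} give
\begin{equation}\label{eq:key}
\begin{aligned}
\tau\,w(S_\tau\cup\{j\})&\le f(S_\tau\cup\{j\})\\
&\le f(S_\tau)+f(\{j\})\le2f(B)<\tau.
\end{aligned}
\end{equation}
So $w(S_\tau)<1$ always holds, and $S_\tau$ is feasible by (\ref{eq:w}). Single elements are feasible too, and hence so is $B$.

\underline{Approximation:} Let $B$ be the output. Any $\tau\in Q$ with $\tau>2f(B)$ has been run on the whole stream, so Property~2) gives $\OPT\le f(B)+d\tau$. The infimum of these $\tau$ is at most $2qf(B)$, even if $f(B)=0$. Thus $\OPT\le(1+2dq)f(B)$, and
$$\frac1{1+2dq}=\frac1{1+2d+4d^2\epsilon}\ge\frac1{1+2d}-\epsilon.$$

\underline{Memory and time:} Since $w_j\ge d/b$, (\ref{eq:key}) also shows that at every moment
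\begin{equation}\label{eq:size}
|S_\tau|\le\frac bd\cdot\frac{2f(B)}{\tau}.
\end{equation}
In particular, $S_\tau$ stays empty while $\tau>2bf(B)/d$. A threshold $\tau\le2f(B)$ is never used again. It therefore suffices to store and examine the sets with
$$2f(B)<\tau\le2bf(B)/d.$$
There are at most $1+\log_qb=O\left(\frac{\log b}{d\epsilon}\right)$ of them, and by (\ref{eq:size}) their total size is at most
$$\frac bd\left(1+q^{-1}+q^{-2}+\cdots\right)=\frac bd\cdot\frac q{2d\epsilon}\le\frac b{d^2\epsilon}.$$
The set $B$ adds at most $\max\{1,b/d\}$ elements. Each set is kept as a list together with its value, and $B$ as a pointer to a list with a length, so nothing is copied. An arrival then costs $O(d)$ steps for $w_j$ and $O(1)$ steps for each stored set.
\end{proof}

\section{Application to the Original Algorithm}
The proof of the main result is now complete. Since \cite[Theorem~4]{yxc} is phrased in terms of a particular procedure, Algorithm~4 of that paper, we also derive the guarantee for that procedure from (\ref{eq:cert}). The argument condenses the one in \cite{yxc}. It also covers the elements that arrive before a guess is started, which are not discussed there.

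Let $p=1+(1+2d)\epsilon$, and let $m$ be the largest ratio $f(\{j\})/c_{i,j}$ seen so far, including the current element. The procedure keeps a set $S_v$, initially empty, for each integer power $v$ of $p$ in $[m/p,2bm]$. Put $\tau_v=2v/(1+2d)$. An element $j$ is \emph{big} for the guess $v$ if $c_{i,j}\ge b/2$ and $f(\{j\})\ge\tau_vc_{i,j}/b$ for some $i$. In that event the guess stops with $S_v=\{j\}$.\footnote{In the arXiv pseudocode, this test stands outside the loop over $v$ and ends the entire run. We read it as ending only the run for $v$, as the analysis in \cite{yxc} requires. Ending the entire run as soon as an element is big for some guess fails on two elements with all weights $b$ and additive values $1$ and $M$, for large $M$.} Otherwise $j$ joins $S_v$ if it fits and $\Delta_f(j|S_v)\ge\tau_vc_{i,j}/b$ for all $i$. The best $S_v$ is returned.

\begin{theorem}
The value $L$ returned by this procedure is at least $\left(\frac1{1+2d}-\epsilon\right)\OPT$. The procedure stores $O\left(\frac{b\log b}{d\epsilon}\right)$ elements and takes $O\left(\frac{\log b}{\epsilon}\right)$ steps per element.
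\end{theorem}

\begin{proof}
There are $O\left(\frac{\log b}{d\epsilon}\right)$ guesses at a time. Each holds at most $b$ elements and costs $O(d)$ steps per arrival.

We may assume $\OPT>0$ and $S^*\ne\emptyset$. At the end, $m\le\OPT\le\sum_{j\in S^*}f(\{j\})\le bm$, so some final guess $v$ satisfies $\OPT/p<v\le\OPT$. Suppose that $L<\tau_v/2$. Then this guess met no big element, and $S_v$ uses at most $bL/\tau_v<b/2$ of each budget. An element that passed the marginal test was not big, so all its weights were below $b/2$, and it fitted. Hence every rejected $j$ failed that test, and $\Delta_f(j|S_v)<\tau_vw_j$.

If $j$ arrived before the guess was started, then $f(\{j\})<vc_{i,j}/(2b)$ for all $i$. Averaging over $i$ gives $\Delta_f(j|S_v)<vw_j/(2d)\le\tau_vw_j$ again. So (\ref{eq:cert}) applies to $S_v$ and yields
$$\OPT\le L+d\tau_v<\left(\tfrac12+d\right)\tau_v=v,$$
a contradiction. Therefore
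$$L\ge\frac{\tau_v}2>\frac{\OPT}{p(1+2d)}\ge\left(\frac1{1+2d}-\epsilon\right)\OPT.$$
\end{proof}

\section{Conclusions}
We gave a short, self-contained proof of the one-pass $\left(\frac1{1+2d}-\epsilon\right)$-approximation of Yu, Xu, and Cui, within their time bound and with less memory. A threshold above twice the best value never overfills a knapsack, and so it rejects elements only for having a small marginal value. The smallest such threshold then bounds $\OPT$ by $(1+2dq)f(B)$. Our claims concern worst-case guarantees only: Algorithm~\ref{alg} may leave part of the budgets unused, and we have not tested it on the recommendation tasks of \cite{yxc}.

\end{document}
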